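\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{axlist}
 {\begin{list}{}{\setlength{\labelwidth}{3.6em}\setlength{\leftmargin}{4.4em}\setlength{\itemsep}{0pt}}}
 {\end{list}}
\newcommand{\cl}{{!}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\VK}{\mathbf{V}_{K}}
\newcommand{\Vs}{\mathbf{V}^{s}_{K}}
\newcommand{\Vx}{\mathbf{V}^{!}_{K}}
\newcommand{\ty}[1]{\lVert #1\rVert}

\begin{document}

\title{Axiomatizing Lewis' Conditional Logics\\ with Simplification of Disjunctive Antecedents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies what becomes of Lewis' 26 conditional logics when simplification of disjunctive antecedents is validated by applying his truth condition to each verifier of the antecedent. Verifiers obey van Fraassen's clauses, and a conditional has a single verifier and a single falsifier. The paper first gives, for each of the 26 frame classes, a finite complete axiomatization of the valid schemata in a language with an operator that merges verifiers. Then it shows that without this operator exactly six of the logics, including the counterpart of $\mathbf{VC}$, are finitely axiomatizable with modus ponens and interchange of equivalent consequents as rules. The other twenty, including the counterpart of $\mathbf{V}$, have no such axiomatization in finitely many variables. Finally, it determines the complexity of all 26 logics: two are coNP-complete, fifteen are EXPTIME-complete, and nine are coNEXPTIME-complete.
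\end{abstract}

\section{Introduction}

\citet{Lewis1973} axiomatized a family of 26 conditional logics, of which $\mathbf{V}$ is the weakest and $\mathbf{VC}$ is his logic of counterfactuals. An early objection was that these two lack the axiom of simplification of disjunctive antecedents (SDA). The axiom cannot simply be added: together with the interchange of equivalent antecedents (RCEA), it yields strengthening of the antecedent \citep{Fine1975,Ellis1977}. One response is to explain SDA by the way English is translated into Lewis' language \citep{Loewer1976,Lewis1977}. Another is to keep SDA and restrict RCEA \citep{Nute1978,Nute1980}. \citet{Wen2019} showed that the second response costs more than it seems to. He axiomatized $\mathbf{V}$ and $\mathbf{VC}$ by means of cautious monotonicity (AC) and cautious cut (RT), and recovered RCEA from them. So some further part of Lewis' logic has to go. This leaves the question of which part remains, and whether it can be axiomatized.

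There is a well-known semantics for SDA. A sentence is assigned a set of verifiers, or alternatives, and a conditional is evaluated at each verifier of its antecedent. Versions of this idea are due to \citet{Alonso2009}, \citet{Fine2012}, \citet{Briggs2012}, \citet{Ciardelli2016} and \citet{Santorio2018}. They differ in detail. I use Lewis' orderings and the clauses of \citet{vanFraassen1969}, without closing verifiers under fusion or discarding nonmaximal ones, and I give a conditional one verifier and one falsifier. If atoms also have one verifier and one falsifier, Boolean antecedents can be reduced to conjunctions of literals. But the set of formulas validated in this way is not closed under substitution, so the reduction does not tell us which \emph{schemata} are valid. Fine discussed rules that are sound for his semantics, and Briggs gave an axiomatization for causal models. The valid schemata of other systems that are not closed under substitution were determined by \citet{Ciardelli2011} and \citet{Holliday2012}. For Lewis' orderings with SDA, I know of no earlier completeness or decidability theorem for the valid schemata.

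I will show that in all 26 cases the valid schemata have a finite axiomatization, provided that the language contains an operator which merges the verifiers of a sentence into one. The systems are close to Wen's: RT is retained in full, while AC and CV are restricted. Then I will show that in Lewis' own language only six of the logics are finitely axiomatizable, with modus ponens and RCEC as rules. These are the five centered logics and the logic of the strict conditional of $\mathbf{S5}$. Thus $\mathbf{VC}$ can be amended by finitely many axioms to fit this semantics, whereas $\mathbf{V}$ and $\mathbf{VW}$ cannot.

Finally, I will determine the complexity of all these logics. For $\mathbf{V}$ and $\mathbf{VC}$, it rises from PSPACE to EXPTIME, and the lower bound already holds for inferences from three unnested conditionals to a fourth. It follows that, unless these two classes coincide, no polynomial-time translation into Lewis' logic reproduces the predictions of the semantics.

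\section{Preliminaries}

The language $\La$ is built from atoms by $\neg,\land,\lor$ and $>$. The language $\La^{!}$ has in addition a unary \emph{closure operator} $\cl$, whose symbol I borrow from inquisitive logic. I write $\varphi\to\psi$ for $\neg\varphi\lor\psi$, define $\leftrightarrow$ as usual, and let $\bot$ be $p_0\land\neg p_0$ and $\top$ be $\neg\bot$. The connective $>$ binds more weakly than $\land$ and $\lor$, and more strongly than $\to$. The following axioms and rule are named as in \citep{Wen2019}.
\begin{axlist}
\item[(PC)] Classical tautologies and modus ponens
\item[(ID)] $\varphi>\varphi$
\item[(CM)] $(\varphi>\psi\land\chi)\to(\varphi>\psi)\land(\varphi>\chi)$
\item[(CC)] $(\varphi>\psi)\land(\varphi>\chi)\to(\varphi>\psi\land\chi)$
\item[(CA)] $(\varphi>\chi)\land(\psi>\chi)\to(\varphi\lor\psi>\chi)$
\item[(SDA)] $(\varphi\lor\psi>\chi)\to(\varphi>\chi)\land(\psi>\chi)$
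\item[(AC)] $(\varphi>\psi)\land(\varphi>\chi)\to(\varphi\land\psi>\chi)$
\item[(RT)] $(\varphi>\psi)\land(\psi\land\varphi>\chi)\to(\varphi>\chi)$
\item[(CV)] $(\varphi>\chi)\land\neg(\varphi>\neg\psi)\to(\varphi\land\psi>\chi)$
\item[(MOD)] $(\varphi>\neg\varphi)\to(\psi>\neg\varphi)$
\item[(CMP)] $(\varphi>\psi)\to(\varphi\to\psi)$
\item[(RCEC)] From $\varphi\leftrightarrow\psi$ infer $(\chi>\varphi)\leftrightarrow(\chi>\psi)$
\end{axlist}

A \emph{frame} is a nonempty set $W$ together with, for each $w\in W$, a total preorder $\leq_w$ on a set $W_w\subseteq W$ of accessible worlds. Write $X\Rightarrow_w Y$ if either $X\cap W_w=\emptyset$, or there is $x\in X\cap W_w$ such that every $y\in X$ with $y\leq_w x$ is in $Y$. For a preorder $\preceq$ on a set $D$, let $\min_{\preceq}X$ be the set of least elements of $X\cap D$. In a finite frame, $X\Rightarrow_wY$ means that $\min_{\leq_w}X\subseteq Y$. I will use the following facts, which express the soundness of $\mathbf{V}$.
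\begin{axlist}
\item[(P1)] The sets $Y$ with $X\Rightarrow_wY$ include $X$ and are closed under supersets and finite intersections. They include $\emptyset$ iff $X\cap W_w=\emptyset$.
\item[(P2)] If $X\Rightarrow_wY$, then $X\Rightarrow_wZ$ iff $X\cap Y\Rightarrow_wZ$.
\item[(P3)] If $X\Rightarrow_wZ$ and $Y\Rightarrow_wZ$, then $X\cup Y\Rightarrow_wZ$.
\item[(P4)] If $X\Rightarrow_wZ$ and not $X\Rightarrow_wW\setminus Y$, then $X\cap Y\Rightarrow_wZ$.
\end{axlist}
Lewis' frame conditions, each required for all $w$, are these.
\begin{axlist}
\item[(N)] $W_w\neq\emptyset$.
\item[(T)] $w\in W_w$.
\item[(W)] $w$ is a least element of $W_w$.
\item[(C)] $w$ is the only least element of $W_w$.
\item[(S)] $\leq_w$ is a well-order.
\item[(U)] $W_x=W_w$ for all $x\in W_w$.
\item[(A)] $(W_x,\leq_x)=(W_w,\leq_w)$ for all $x\in W_w$.
\end{axlist}
Each of C, W, T, N implies the next, A implies U, W and S together imply C, and C and A together imply S. Throughout, $K$ is one of the 26 sets of conditions closed under these implications. Lewis' logic $\VK$ consists of the $\La$-formulas valid on $K$-frames when $>$ is interpreted by applying $\Rightarrow_w$ to truth sets. Call $K$ \emph{centered} if it contains C, and \emph{strict} if it contains W and A. When $K$ is strict, all worlds in $W_w$ are tied.

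A \emph{model} on a frame assigns to each atom $p$ two finite families $[p]^{+}$ and $[p]^{-}$ of subsets of $W$, its \emph{verifiers} and \emph{falsifiers}, whose unions are complements of each other. The model is \emph{standard} if all these families are singletons. Put $|\varphi|=\bigcup[\varphi]^{+}$ and $\mathcal{A}\otimes\mathcal{B}=\{a\cap b\mid a\in\mathcal{A},b\in\mathcal{B}\}$, and define
\[
\begin{aligned}
[\neg\varphi]^{+}&=[\varphi]^{-} & [\neg\varphi]^{-}&=[\varphi]^{+}\\
[\varphi\land\psi]^{+}&=[\varphi]^{+}\otimes[\psi]^{+} & [\varphi\land\psi]^{-}&=[\varphi]^{-}\cup[\psi]^{-}\\
[\varphi\lor\psi]^{+}&=[\varphi]^{+}\cup[\psi]^{+} & [\varphi\lor\psi]^{-}&=[\varphi]^{-}\otimes[\psi]^{-}\\
[\cl\varphi]^{+}&=\{|\varphi|\} & [\cl\varphi]^{-}&=\{W\setminus|\varphi|\}\\
[\varphi>\psi]^{+}&=\{Z\} & [\varphi>\psi]^{-}&=\{W\setminus Z\},
\end{aligned}
\]
where $Z=\{w\mid a\Rightarrow_w|\psi|\text{ for all }a\in[\varphi]^{+}\}$. A formula $\varphi$ is true at $w$ if $w\in|\varphi|$. The Boolean connectives have their classical truth conditions, and $\varphi>\bot$ is true at $w$ iff $|\varphi|\cap W_w=\emptyset$. A formula is \emph{$K$-valid} if it is true everywhere in every model on a $K$-frame.

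Let $\Vs$ be the set of $K$-valid $\La$-formulas. Nonstandard models are only a device for handling schemata, as the following proposition shows.

\begin{prop}\label{schema}
A formula is $K$-valid iff all its substitution instances are true everywhere in all standard $K$-models. It suffices to substitute Boolean formulas.
\end{prop}
\begin{proof}
The verifiers and falsifiers of any formula are admissible values for an atom, so $K$-validity is preserved by substitution. Conversely, let $\varphi$ fail in a $K$-model. Empty verifiers and falsifiers do not affect truth. So for each atom $p$ of $\varphi$ we may assume that both $[p]^{+}=\{a_1,\dots,a_k\}$ and $[p]^{-}=\{b_1,\dots,b_n\}$ contain $\emptyset$. Substitute for $p$ the formula
\[
(r\land(q_1\lor\dots\lor q_k))\lor(\neg s_1\land\dots\land\neg s_n)
\]
in fresh atoms. Take a standard model on the same frame with $|r|=|p|$, $|q_i|=a_i\cup(W\setminus|p|)$ and $|s_j|=b_j\cup|p|$. The verifiers of the displayed formula are the $a_i$, and its falsifiers are the $b_j$. Hence the resulting instance of $\varphi$ fails.
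\end{proof}

For formulas with Boolean antecedents, $\Vs$ also has a description that does not mention verifiers. It is the most that can be kept by someone who accepts SDA, CA and conversion to normal form, and who does not go beyond Lewis where the antecedents are conjunctions of literals. For Boolean $\varphi$, let $\mathrm{dnf}(\varphi)$ be the result of pushing negations inward and distributing $\land$ over $\lor$.

\begin{prop}
Let $\Lambda\subseteq\La$ contain PC, CA, SDA and $(\varphi>\chi)\leftrightarrow(\mathrm{dnf}(\varphi)>\chi)$ for Boolean $\varphi$, and be closed under RCEC and substitution. Suppose that every member of $\Lambda$ whose antecedents are all conjunctions of literals is in $\VK$. Then every member of $\Lambda$ whose antecedents are all Boolean is in $\Vs$. Moreover, $\Vs$ satisfies the hypotheses on $\Lambda$.
\end{prop}
\begin{proof}
In a standard model a conjunction of literals has one verifier. So formulas with only such antecedents have the truth conditions Lewis gave them. This and the verifier clauses give the last claim. Now let $\varphi\in\Lambda$ have Boolean antecedents, and let $\psi$ be a Boolean substitution instance of it. By conversion to normal form, SDA, CA and RCEC, $\psi$ is equivalent, both in $\Lambda$ and in all models, to a formula $\psi'$ whose antecedents are conjunctions of literals. Then $\psi'\in\VK$, so $\psi$ holds in all standard $K$-models. Apply Proposition~\ref{schema}.
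\end{proof}

\section{Axiomatizations with a Closure Operator}

Let $\varphi\approx\psi$ abbreviate the two schemata
\[
(\varphi>\chi)\leftrightarrow(\psi>\chi)\qquad\text{and}\qquad(\theta\land\varphi>\chi)\leftrightarrow(\theta\land\psi>\chi).
\]
The additional axioms are as follows.
\begin{axlist}
\item[(TR)] $\cl\varphi\leftrightarrow\varphi$
\item[(CL)] $(\theta\land\varphi>\chi)\to(\theta\land\cl\varphi>\chi)$
\item[(AC!)] $(\varphi>\psi)\land(\varphi>\chi)\to(\varphi\land\cl\psi>\chi)$
\item[(CV!)] $(\cl\varphi>\chi)\land\neg(\cl\varphi>\neg\psi)\to(\cl\varphi\land\cl\psi>\chi)$
\item[(NF1)] $\varphi\land\psi\approx\psi\land\varphi$,\quad $(\varphi\land\psi)\land\rho\approx\varphi\land(\psi\land\rho)$
\item[(NF2)] $\varphi\land(\psi\lor\rho)\approx(\varphi\land\psi)\lor(\varphi\land\rho)$
\item[(NF3)] $\neg\neg\varphi\approx\varphi$,\quad $\neg(\varphi\land\psi)\approx\neg\varphi\lor\neg\psi$,\quad $\neg(\varphi\lor\psi)\approx\neg\varphi\land\neg\psi$
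\item[(NF4)] $\delta\approx\cl\delta$, for $\delta$ of the form $\varphi>\psi$, $\neg(\varphi>\psi)$ or $\neg\cl\varphi$
\end{axlist}
Writing NF for NF1--NF4, the basic system is
\[
\begin{aligned}
\mathbf{V}^{!}=\langle&\mathrm{PC,ID,CM,CC,CA,SDA,RT,MOD},\\
&\mathrm{TR,CL,AC!,CV!,NF;RCEC}\rangle.
\end{aligned}
\]
Let $\Diamond\varphi$ be $\neg(\cl\varphi>\bot)$. The system $\Vx$ adds the following axioms for the conditions in $K$.
\begin{axlist}
\item[N:] $\Diamond\top$
\item[T:] $\varphi\to\Diamond\varphi$
\item[W:] CMP
\item[C:] $\varphi\land\psi\to(\cl\varphi>\psi)$
\item[S:] $(\cl\varphi>\psi)\lor(\cl\varphi>\neg\psi)$
\item[U:] $\delta\to(\theta>\delta)$, for $\delta$ of the form $\Diamond\varphi$ or $\neg\Diamond\varphi$
\item[A:] $\delta\to(\theta>\delta)$, for $\delta$ of the form $\varphi>\psi$ or $\neg(\varphi>\psi)$
\end{axlist}

\begin{thm}\label{complete}
An $\La^{!}$-formula is derivable in $\Vx$ iff it is $K$-valid. Every consistent formula of length $\ell$ is true somewhere in a $K$-model with $2^{O(\ell)}$ worlds.
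\end{thm}

I verify soundness first. ID, CM, CC, MOD and RCEC follow from (P1). CA, SDA and TR are immediate, and the two sides of each NF law have the same verifiers. For CL, fix $a\in[\theta]^{+}$. If $a\cap b\Rightarrow_w|\chi|$ for all $b\in[\varphi]^{+}$, then $a\cap|\varphi|\Rightarrow_w|\chi|$ by (P3). The same observation and (P2) give RT. AC! is (P2) applied to each verifier of $\varphi$, and CV! is (P4). For CMP, a world where $\varphi$ is true lies in a verifier of $\varphi$, and under W it is least in that verifier. The axioms for N, T, C and S concern antecedents with one verifier, and hold as they do for Lewis. Under U or A, the relevant $\delta$ has the same truth value at $w$ as throughout $W_w$.

The proof of completeness has three steps. I first put antecedents into normal form. Then I extract a finite family of orderings from a consistent formula. Finally, I combine these orderings into a single one, using the verifiers of atoms to keep them apart.

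As shown in \citep{Wen2019}, PC, ID, CM, CC and RCEC yield the rule RCE, from $\varphi\to\psi$ to $\varphi>\psi$, and the rule RCK, by which the consequents of a fixed antecedent are closed under provable consequence. Write $\varphi\equiv\psi$ if both formulas of $\varphi\approx\psi$ are derivable for all $\theta$ and $\chi$. By NF1, this equivalence relation is compatible with $\land$, so conjuncts of an antecedent may be regrouped, reordered and replaced by $\equiv$-equivalents.

A finite multiset $m$ of literals will also stand for the conjunction of its members, with repetitions, or for $\cl\top$ if it is empty. Repetitions matter, since $p\land p$ can have more verifiers than $p$. Sum and inclusion of multisets are written $+$ and $\subseteq$. Define finite sets $N(\varphi)$ and $N(\neg\varphi)$ by recursion on $\varphi$:
\begin{itemize}
\item $N(l)=\{(\{l\},\top)\}$ for a literal $l$;
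\item $N(\delta)=\{(\emptyset,\delta)\}$ if $\delta$ is $\varphi>\psi$, $\cl\varphi$, or the negation of one of these;
\item $N(\varphi\lor\psi)=N(\varphi)\cup N(\psi)$;
\item $N(\varphi\land\psi)=\{(m+n,\alpha\land\beta)\mid(m,\alpha)\in N(\varphi),(n,\beta)\in N(\psi)\}$;
\item on the left side of an NF3 law, $N$ has the value it has on the right side.
\end{itemize}

\begin{prop}\label{nf}
The following hold in $\Vx$.
\begin{enumerate}
\item[(a)] $\vdash(\varphi>\psi)\to((\varphi>\chi)\leftrightarrow(\varphi\land\cl\psi>\chi))$.
\item[(b)] If $\vdash\varphi\to\psi$, then $\varphi\equiv\varphi\land\cl\psi$.
\item[(c)] If $\vdash\varphi\leftrightarrow\psi$, then $\cl\varphi\equiv\cl\psi$. For all $\varphi$ and $\psi$, $\cl\varphi\land\cl\psi\equiv\cl(\varphi\land\psi)$.
\item[(d)] $\vdash(\varphi>\chi)\leftrightarrow\bigwedge_{(m,\alpha)\in N(\varphi)}(m\land\cl\alpha>\chi)$.
\end{enumerate}
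\end{prop}
\begin{proof}
For (a): One direction is AC!. For the other, $\varphi>\psi$ gives $\varphi>\cl\psi$ by TR and RCEC. Then apply NF1 and RT.

For (b): RCE gives $\varphi>\psi$ and $\theta\land\varphi>\psi$. Apply (a) to each.

For (c): In the first claim, $\cl\varphi\equiv\cl\varphi\land\cl\psi\equiv\cl\psi$ by (b), TR and NF1. This is Wen's argument for RCEA, confined to formulas beginning with $\cl$. In the second claim, both sides are $\equiv$-equivalent to $\cl\varphi\land\cl\psi\land\cl(\varphi\land\psi)$ by (b).

For (d): Since $\cl\top\land\varphi\equiv\varphi$, it suffices to prove for all $\theta$ that
\[
\vdash(\theta\land\varphi>\chi)\leftrightarrow\bigwedge_{(m,\alpha)\in N(\varphi)}(\theta\land m\land\cl\alpha>\chi).
\]
We follow the recursion defining $N$. Literals are covered by (b), the formulas $\delta$ by NF4 and (c), and other negations by NF3. For a disjunction use NF2, SDA and CA. For $\varphi\land\psi$, expand $\psi$ in the context $\theta\land\varphi$. Then expand $\varphi$ in each of the resulting contexts $\theta\land n\land\cl\beta$, and collect the conjuncts by (b) and (c).
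\end{proof}

Fix a formula $\varphi_0$ of length $\ell$, and let $\Sigma$ be its set of subformulas. A \emph{type} is a subset of $\Sigma$ that respects the truth tables of $\neg,\land,\lor$, and that contains a formula $\cl\varphi\in\Sigma$ iff it contains $\varphi$. Let $\Theta$ be the set of types. For a Boolean combination $\alpha$ of $\top$ and members of $\Sigma$, let $\ty{\alpha}$ be the set of types that make it true.

Let $s$ be a type and $m$ a multiset of literals. A total preorder $\preceq$ on a set of types is \emph{$m$-safe for $s$} if
\[
\min\nolimits_{\preceq}\ty{n\land\beta}\subseteq\ty{\chi}\quad\text{whenever }(\varphi>\chi)\in s,\ (n,\beta)\in N(\varphi)\text{ and }m\subseteq n.
\]
A \emph{quasimodel} is a $K$-frame $(Q,(D_s,\preceq_s)_{s\in Q})$ with $Q\subseteq\Theta$ such that, for all $s\in Q$:
\begin{axlist}
\item[(Q1)] $\preceq_s$ is $\emptyset$-safe for $s$.
\item[(Q2)] Each $(\varphi>\chi)\in\Sigma\setminus s$ has a \emph{witness} $(m,\alpha,\preceq)$. This means that $(m,\alpha)\in N(\varphi)$, that $\preceq$ is a total preorder on $D_s$ which is $m$-safe for $s$, and that $\min_{\preceq}\ty{m\land\alpha}\nsubseteq\ty{\chi}$. If $m=\emptyset$ or $K$ is strict, $\preceq$ must be $\preceq_s$.
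\item[(Q3)] If $\mathrm{A}\in K$, every $t\in Q$ contains the same conditionals as $s$, and $(D_t,\preceq_t)=(D_s,\preceq_s)$.
\end{axlist}

\begin{prop}\label{quasi}
If $\varphi_0$ is consistent in $\Vx$, it belongs to a type in some quasimodel.
\end{prop}
\begin{proof}
Identify a type $t$ with the conjunction of its members and the negations of the other members of $\Sigma$. Identify a set of types with the disjunction of its members. Then $\vdash\alpha\leftrightarrow\ty{\alpha}$. For a maximal consistent set $\Gamma$ and $X\subseteq\Theta$, put
\[
F(m,X)=\{t\mid(m\land\cl X>\neg t)\notin\Gamma\},\qquad D=\{t\mid\Diamond t\in\Gamma\}.
\]
By RCK, $(m\land\cl X>Y)\in\Gamma$ iff $F(m,X)\subseteq Y$. So by Proposition~\ref{nf}, for $(\varphi>\chi)\in\Sigma$,
\begin{equation}\label{member}
(\varphi>\chi)\in\Gamma\quad\text{iff}\quad F(m,\ty{\alpha})\subseteq\ty{\chi}\text{ for all }(m,\alpha)\in N(\varphi).
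\end{equation}
First, I verify that $F$ has the following properties.
\begin{axlist}
\item[(F1)] $F(m,X)\subseteq\ty{m}\cap X\cap D$.
\item[(F2)] If $F(m,X)\subseteq Y\subseteq X$, then $F(m,Y)=F(m,X)$.
\item[(F3)] If $Y\subseteq X$, then $F(m,X)\cap Y\subseteq F(m,Y)$.
\item[(F4)] If $m\subseteq n$, then $F(m,\ty{n}\cap X)\subseteq F(n,X)$.
\item[(F5)] There is a total preorder $\preceq_\Gamma$ on $D$ with $F(\emptyset,X)=\min_{\preceq_\Gamma}X$ for all $X$.
\end{axlist}

For (F1): RCE gives inclusion in $\ty{m}\cap X$. If $t\notin D$, then $(\cl t>\neg\cl t)\in\Gamma$, so $(m\land\cl X>\neg t)\in\Gamma$ by MOD and TR.

For (F2): Use Proposition~\ref{nf}(a) and (c).

For (F3): Let $Z=X\setminus Y$. From $m\land\cl Y>\chi$ and $m\land\cl Z>\chi$, CA and NF2 give $m\land(\cl Y\lor\cl Z)>\chi$. Then CL and Proposition~\ref{nf}(c) give $m\land\cl X>\chi$. Hence $F(m,X)\subseteq F(m,Y)\cup F(m,Z)$, and $F(m,Z)$ is disjoint from $Y$.

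For (F4): Let $n=m+k$. By CL, every consequent of $n\land\cl X$ in $\Gamma$ is a consequent of $m\land\cl X\land\cl k$. The latter is $\equiv$-equivalent to $m\land\cl(n\land X)$.

For (F5): Write $f(X)$ for $F(\emptyset,X)$. Put $Z_0=\Theta$ and $Z_{i+1}=Z_i\setminus f(Z_i)$, and stop at the first $k$ with $f(Z_k)=\emptyset$. For $t\in Z_k$, (F2) gives $f(\{t\})=\emptyset$, so $t\notin D$. Hence $f(Z_0),\dots,f(Z_{k-1})$ partition $D$. Take them as the levels of $\preceq_\Gamma$. If $X$ misses $D$, then $f(X)=\emptyset$. Otherwise let $f(Z_i)$ be the first level that $X$ meets. Then $X\subseteq Z_i$, so $f(X)\subseteq f(Z_i)\cap X$ by CV! and (F1). The reverse inclusion is (F3).

Next I choose $Q$, and for each $s\in Q$ a maximal consistent set $\Gamma_s$ with $\Gamma_s\cap\Sigma=s$. The pair $(D_s,\preceq_s)$ will be the one obtained from $\Gamma_s$ in (F5). If $\mathrm{U}\notin K$, let $Q$ be the set of consistent types and choose the $\Gamma_s$ arbitrarily. Then $D_s\subseteq Q$ by RCE.

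If $\mathrm{U}\in K$, take a maximal consistent $\Gamma_0\ni\varphi_0$. Let $D_0$ be its set $D$, let $s_0=\Gamma_0\cap\Sigma$, and put $Q=D_0\cup\{s_0\}$. For $s\in D_0$, the set $\{\psi\mid(\cl s>\psi)\in\Gamma_0\}$ is consistent by RCK and contains the formula $s$. Extend it to $\Gamma_s$. If $s_0\notin D_0$, put $\Gamma_{s_0}=\Gamma_0$. By the axioms for U, every $\Gamma_s$ agrees with $\Gamma_0$ on all formulas $\Diamond\varphi$, so condition U holds. If $\mathrm{A}\in K$, they agree on all conditionals, so A and (Q3) hold.

In either case, the axioms for N, T, W, C and S give, respectively, that $f(\Theta)\neq\emptyset$, that $s\in D_s$, that $s\in f(\Theta)$, that $f(\Theta)\subseteq\{s\}$, and that each level is a singleton, where $f$ is obtained from $\Gamma_s$. So we have a $K$-frame, and one of its types contains $\varphi_0$. Condition (Q1) follows from (F5), (F4) and \eqref{member}.

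It remains to verify (Q2). Let $(\varphi>\chi)\in\Sigma\setminus s$, and let $F$ be obtained from $\Gamma_s$. By \eqref{member}, there are $(m,\alpha)\in N(\varphi)$ and $t\in F(m,X)\setminus\ty{\chi}$, where $X=\ty{\alpha}$. If $m=\emptyset$, then $(m,\alpha,\preceq_s)$ is a witness by (F5). If $K$ is strict, it is a witness by (F1), as $\preceq_s$ has one level.

Otherwise I use the construction behind the decomposition of choice functions in \citep{Aizerman1981}. Start again with $Z_0=\Theta$. As long as $F(m,Z_i)\nsubseteq X$, choose $t_i\in F(m,Z_i)\setminus X$ and put $Z_{i+1}=Z_i\setminus\{t_i\}$. This stops at some $k$ with $F(m,Z_k)\subseteq X\subseteq Z_k$. By (F2), $t\in F(m,Z_k)$. Put $t_k=t$. Let $\preceq$ begin with $t_0,\dots,t_k$ in strictly increasing order, and continue with the rest of $D_s$ ordered by $\preceq_s$. Then $\min_{\preceq}\ty{m\land\alpha}=\{t\}$.

To see that $\preceq$ is $m$-safe, let $m\subseteq n$ and $Y=\ty{n\land\beta}$. If $Y$ contains no $t_i$, its least elements are those under $\preceq_s$, and (Q1) applies. Otherwise its least element is the first $t_i$ in $Y$. Then $Y\subseteq Z_i$, and by (F3) and (F4),
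\[
t_i\in F(m,Z_i)\cap Y\subseteq F(m,Y)\subseteq F(n,\ty{\beta}).
\]
Now \eqref{member} gives the required inclusion.
\end{proof}

\begin{prop}\label{model}
If $\varphi_0$ belongs to a type in a quasimodel, it is true somewhere in a $K$-model with $2^{O(\ell)}$ worlds.
\end{prop}
\begin{proof}
Fix a witness for each $s\in Q$ and each conditional in $\Sigma\setminus s$. If $\mathrm{A}\in K$, use the same witnesses for all $s$, as (Q3) permits. If $\mathrm{S}\in K$, we may assume that their preorders are linear. Indeed, breaking ties preserves safety, and it can be done so that a type outside $\ty{\chi}$ remains least in $\ty{m\land\alpha}$.

If $K$ is not strict, a \emph{task} is a triple $\tau=(\varphi>\chi,m,i)$, where $(\varphi>\chi)\in\Sigma$, $m\neq\emptyset$ is the first component of a member of $N(\varphi)$, and $i\in\{0,1\}$. If $K$ is strict, there are no tasks. Take pairwise disjoint sets $E_\tau$ of \emph{labels}, where $E_\tau$ has one label for each occurrence of a literal in $m$. Let $\Ee$ consist of $\emptyset$ and all subsets of the individual sets $E_\tau$. Fix a linear order on $\Ee$ that extends inclusion.

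The set of worlds is $W=Q\times\Ee$. Since $|N(\varphi)|\leq2^{\ell}$ and $|m|\leq\ell$, it has $2^{O(\ell)}$ elements. For a literal $l$ whose atom is in $\Sigma$, the verifiers of $l$ are the set $(Q\cap\ty{l})\times\Ee$ and, for each label $e$ of an occurrence of $l$, the set
\[
\{(t,E)\in W\mid t\in\ty{l}\text{ and }e\in E\}.
\]
This specifies $[p]^{+}$ and $[p]^{-}$ for $p\in\Sigma$. Other atoms are interpreted arbitrarily.

For $s\in Q$ and $E\in\Ee$, define a preorder $\preceq_{s,E}$ on $D_s$ as follows. If $E=E_\tau$ with $\tau=(\varphi>\chi,m,i)$, and a witness of the form $(m,\alpha,\preceq)$ has been fixed for $s$ and $\varphi>\chi$, let $\preceq_{s,E}$ be $\preceq$. Otherwise let it be $\preceq_s$. Let $\leq^s$ order $D_s\times\Ee$ first by the second coordinate, and within each $D_s\times\{E\}$ by $\preceq_{s,E}$.

For $w=(s,E_0)$, put $W_w=D_s\times\Ee$. If $\mathrm{W}\notin K$, let $\leq_w$ be $\leq^s$. If $\mathrm{W}\in K$, obtain $\leq_w$ from $\leq^s$ by moving $w$ into the lowest level or, if $\mathrm{C}\in K$, strictly below all other worlds.

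This is a $K$-frame. Conditions N, T and U are inherited from the quasimodel, and W and C hold by construction. S holds because W and S are both in $K$ only if C is. If $K$ contains A but not W, all worlds have the same ordering. If $K$ is strict, the frame is a copy of the quasimodel.

Now I prove by induction that $|\psi|=(Q\cap\ty{\psi})\times\Ee$ for all $\psi\in\Sigma$. The only nontrivial case is a conditional $\varphi>\chi$. By Proposition~\ref{nf}(d) and soundness, it suffices to consider the verifiers of $n\land\cl\beta$ for $(n,\beta)\in N(\varphi)$. By the induction hypothesis, these are the sets
\[
a=\{(t,E)\in W\mid t\in\ty{n\land\beta}\text{ and }E'\subseteq E\},
\]
where $E'$ is obtained by choosing, for each occurrence of a literal in $n$, at most one label of that literal. Let $w=(s,E_0)$ and consider two cases.
\begin{enumerate}
\item $(\varphi>\chi)\in s$. Take any such $a$. If $E'\notin\Ee$, then $a$ is empty. Otherwise
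\[
\min\nolimits_{\leq^s}a=\bigl(\min\nolimits_{\preceq_{s,E'}}\ty{n\land\beta}\bigr)\times\{E'\}.
\]
If $E'$ is the whole label set of a task with multiset $m$, then $m\subseteq n$, since each label needs its own occurrence in $n$. So by (Q1) or (Q2), all worlds in $\min_{\leq^s}a$ satisfy $\chi$. Moving $w$ can add only $w$ to this set. If it does, then $s\in\ty{n\land\beta}$ and $s$ is $\preceq_s$-least, so $w$ satisfies $\chi$ by (Q1). Hence $\varphi>\chi$ is true at $w$.

\item $(\varphi>\chi)\notin s$. Let $(m,\alpha,\preceq)$ be the fixed witness, and take $t\in\min_{\preceq}\ty{m\land\alpha}\setminus\ty{\chi}$. We use $(n,\beta)=(m,\alpha)$.

Suppose that $m\neq\emptyset$ and $K$ is not strict. One of the two tasks $\tau=(\varphi>\chi,m,i)$ has $E_\tau\neq E_0$. Take $E'=E_\tau$. Then all worlds in $a$ have second coordinate $E_\tau$. So $w\notin a$, and $(t,E_\tau)$ is $\leq_w$-least in $a$.

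Otherwise $\preceq$ is $\preceq_s$. Take $E'=\emptyset$, so that $(t,\emptyset)$ is $\leq^s$-least in $a$. It remains least if $w$ is not moved or $w\notin a$. If $w\in a$ and $w$ is moved, then $t$ lies with $s$ in the lowest level of $\preceq_s$. When $\mathrm{C}\notin K$, the world $(t,\emptyset)$ therefore still remains least. When $\mathrm{C}\in K$, we have $t=s$, and $w$ is least in $a$.

In each case some least world of $a$ has type $t$. Hence $\varphi>\chi$ is false at $w$.\qedhere
\end{enumerate}
\end{proof}

This completes the proof of Theorem~\ref{complete}. In alternative semantics, negation is often taken to merge alternatives rather than to exchange verifiers and falsifiers. No extra operator is needed in that case.

\begin{cor}
Suppose that falsifiers are dropped, and $\neg\varphi$ is given the single verifier $W\setminus|\varphi|$. Then the $\La$-formulas valid on $K$-frames are axiomatized by $\Vx$, with $\cl\varphi$ read as $\neg\neg\varphi$ and NF3 replaced by $\neg\varphi\approx\cl\neg\varphi$.
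\end{cor}
\begin{proof}
The only verifier of $\neg\neg\varphi$ is $|\varphi|$, so the axioms are valid. NF3 was used only in Proposition~\ref{nf}(d), which remains true if we put $N(\neg\varphi)=\{(\emptyset,\neg\varphi)\}$ for all $\varphi$. The multisets then contain only atoms, and the rest of the proof is unchanged.
\end{proof}

The systems also locate the source of Wen's obstacle. Unless $K$ is strict, $(p>r)\to(p\land q>r)$ fails in a standard $K$-model, as it does for Lewis. Since SDA and RT are valid, Wen's argument shows that AC is not. Yet by Proposition~\ref{nf}(a), cautious monotonicity and cautious cut both hold without restriction for the connective $\varphi\land\cl\psi$, which has the truth table of conjunction. Wen's derivation does not apply to this connective, because it uses the fact that AC and RT list the conjuncts in opposite orders. So the two principles are compatible with SDA. The conflict arises when the conjunction in them also commutes in antecedents.

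\section{Finite Axiomatizability in Lewis' Language}

I now return to $\La$, with negation as in Section~2. A set of formulas \emph{axiomatizes} $\Vs$ if $\Vs$ is the closure of its substitution instances under modus ponens and RCEC.

\begin{thm}\label{finite}
If $K$ is centered or strict, then $\Vs$ is finitely axiomatizable. For the other twenty sets $K$, no set of formulas in finitely many atoms axiomatizes $\Vs$.
\end{thm}
\begin{proof}
Suppose that $K$ is centered. In a $K$-model the only verifier of $\varphi>\varphi$ is $W$, so $(\varphi>\varphi)>\varphi$ has the same verifier and falsifier as $\cl\varphi$. Eliminate $\cl$ by this definition. The finitely many schemata of $\Vx$, with a finite basis for PC, become valid schemata of $\La$, and derivations become derivations. By Theorem~\ref{complete}, these schemata axiomatize $\Vs$. If $K$ is strict, then $\varphi>\psi$ is true at $w$ iff $|\varphi|\cap W_w\subseteq|\psi|$. So deleting $\cl$ preserves truth sets, and the same argument applies.

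In the remaining cases, either $K\subseteq\{\mathrm{N,T,S,U,A}\}$ (case~1) or $K\subseteq\{\mathrm{N,T,W,U}\}$ (case~2). Fix a case that applies. Let $\eta_n=\bigvee_{i\leq n}p_i\land\bigwedge_{i\leq n}(p_i\to q_i)$, where $i$ starts from $1$, and consider
\[
\mathrm{H}_n:\qquad\bigwedge_{i\leq n}(p_i>q_i)\land(\eta_n>\bot)\to(p_1>\bot).
\]
This is a form of the consistency condition of \citet{Adams1975}. It is $K$-valid. For suppose that its premises hold at $w$, and let $X=\bigcup_i|p_i|$. By (P3), $|p_i|\Rightarrow_w|q_i|$. By (P1) and (P3), $X\Rightarrow_w|p_i\to q_i|$ for each $i$, and hence $X\Rightarrow_w|\eta_n|$. Since $|\eta_n|$ misses $W_w$, so does $X$.

Fix $k\geq1$ and $n>2^k$. I will show that $\mathrm{H}_n$ is not derivable from the members of $\Vs$ with at most $k$ atoms.

First, I define an auxiliary semantics. Let $I=\{1,\dots,n\}$ and $W=B\cup I$. Here $B=\{b,b'\}$ is disjoint from $I$, with $b=b'$ in case~1 and $b\neq b'$ in case~2. A \emph{mark} is a pair $(X,G)$, with $X\subseteq W$ and $G\subseteq X\cap I$, of at least one of the following kinds:
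\[
\text{(i) }G=X\cap I;\qquad\text{(ii) }I\cup\{b'\}\subseteq X;\qquad\text{(iii) }I\subseteq X\text{ and }|I\setminus G|\leq1.
\]
Define
\[
\begin{aligned}
(X,G)+(Y,H)&=(X\cup Y,\ G\cup H),\\
(X,G)\cdot(Y,H)&=(X\cap Y,\ (G\cup H)\cap X\cap Y).
\end{aligned}
\]
A sum is of kind (ii) or (iii) if a summand is, and otherwise of kind (i). A product is of kind (i) if a factor is, of kind (ii) if both factors are, and otherwise of kind (iii). So marks are closed under both operations. Both are commutative and associative, and product distributes over sum.

A \emph{valuation} gives each atom a positive and a negative mark whose first components are complementary. Extend it to $\neg,\land,\lor$ by the clauses for verifiers and falsifiers, with $+$ for $\cup$ and $\cdot$ for $\otimes$. The truth set of a formula is the first component of its positive mark. Let $\varphi$ have positive mark $(X,G)$, and let $\psi$ have truth set $Y$. Then $\varphi>\psi$ is true at $b$ iff
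\begin{equation}\label{aux}
(X\cap B)\cup G\subseteq Y.
\end{equation}
In case~1 the same condition is used at every point. In case~2 the condition at the other points is $X\subseteq Y$. The truth set $Z$ of $\varphi>\psi$ is therefore $\emptyset$, $W$ or, in case~2, $\{b\}$. Its positive and negative marks are $(Z,\emptyset)$ and $(W\setminus Z,\emptyset)$, each of kind (i) or (ii).

Call a formula \emph{good} if its truth set is $W$ under every valuation. Good formulas are closed under substitution, modus ponens and RCEC. But $\mathrm{H}_n$ is not good. Give $p_i$ the marks $(I,I\setminus\{i\})$ and $(B,\emptyset)$, and give $q_i$ marks of kind (i) with truth set $W\setminus\{i\}$. Then $\eta_n$ has empty truth set, and at $b$ all premises of $\mathrm{H}_n$ are true while $p_1>\bot$ is false.

It remains to show that every $\gamma\in\Vs$ with at most $k$ atoms is good. Fix a valuation, and consider only formulas in the atoms of $\gamma$. Since $n>2^k$, two distinct points $c,c'\in I$ agree on these atoms. They agree on all such formulas, because conditionals are constant on $I$. Add a new world $*$. For $X\subseteq W$, let $X^{*}=X\cup\{*\}$ if $c\in X$, and $X^{*}=X$ otherwise.

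Define a frame on $W^{*}$ in which all worlds are accessible. The levels of $\leq_b$ are $B,\{*\},\{1\},\dots,\{n\}$, in that order. In case~1 every world has this ordering. In case~2 every other world ties all worlds. This is a $K$-frame. Associate with a mark the family
\[
\langle X,G\rangle=\{X^{*}\}\cup\{\{i\}\mid i\in G\},
\]
and let the verifiers and falsifiers of the atoms be the families associated with their marks.

I claim that a formula with auxiliary truth set $X$ has truth set $X^{*}$ in this model. The proof is by induction, and only $\varphi>\psi$ needs attention. In both semantics we may convert $\varphi$ to disjunctive normal form, treating conditionals as atoms, and consider the disjuncts separately. So let $\varphi$ be a conjunction of atoms, conditionals and their negations, with positive mark $(X,G)$. By the induction hypothesis, the verifiers of each conjunct form the family associated with its positive mark. Apart from the empty set, $\otimes$ on such families agrees with the product of marks. Hence the nonempty verifiers of $\varphi$ are those in $\langle X,G\rangle$.

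Let $Y$ be the auxiliary truth set of $\psi$. At a world that ties all worlds, $\varphi>\psi$ is true iff $X\subseteq Y$, as required. At a world with the ordering $\leq_b$, it is true iff $G\cup\min_{\leq_b}X^{*}\subseteq Y^{*}$. This is equivalent to \eqref{aux}, as the following cases show.
\begin{enumerate}
\item $X$ meets $B$. Then $\min_{\leq_b}X^{*}=X\cap B$.
\item $X\subseteq I$ and $c\notin X$. Then the mark is of kind (i), so $\min_{\leq_b}X^{*}\subseteq X=G$.
\item $X\subseteq I$ and $c\in X$. Then $c'\in X$ and $\min_{\leq_b}X^{*}=\{*\}$. The mark is of kind (i) or (iii), so $G$ contains $c$ or $c'$. Hence $G\subseteq Y$ already implies $*\in Y^{*}$.
\end{enumerate}
This proves the claim. Since $\gamma$ is true throughout $W^{*}$, its auxiliary truth set is $W$.
\end{proof}

\begin{cor}
In $\La$, with modus ponens and RCEC as rules, the finitely axiomatizable logics $\Vs$ are exactly the counterparts of Lewis' $\mathbf{VC}$, $\mathbf{VCS}$, $\mathbf{VCU}$, $\mathbf{VCSU}$, $\mathbf{VCA}$ and $\mathbf{VWA}$.
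\end{cor}

\section{The Complexity of SDA}

Lewis' logics $\mathbf{V}$ and $\mathbf{VC}$ are PSPACE-complete, and their unnested fragments are coNP-complete \citep{Friedman1994}. With SDA, a short conditional can stand for exponentially many of Lewis' conditionals. The next theorem gives the exact effect of this.

\begin{thm}\label{complexity}
Membership in $\Vs$ is
\begin{enumerate}
\item[(a)] coNP-complete for the two strict sets $K$;
\item[(b)] coNEXPTIME-complete for the nine sets $K$ that contain $\mathrm{U}$ but not $\mathrm{A}$;
\item[(c)] EXPTIME-complete for the other fifteen.
\end{enumerate}
For every nonstrict $K$, it is EXPTIME-hard to decide whether three unnested conditionals entail a fourth. The lower bounds also hold for validity in standard $K$-models.
\end{thm}
\begin{proof}
For strict $K$, the conditional is the strict implication of $\mathbf{S5}$ or, with C, material implication. So (a) follows from the coNP-completeness of $\mathbf{S5}$ \citep{Ladner1977} and of classical logic. From now on $K$ is not strict.

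First, I prove the upper bounds. By soundness and Propositions~\ref{quasi} and~\ref{model}, $\varphi_0$ is satisfiable iff it belongs to a type in a quasimodel. A quasimodel with its witnesses can be guessed and checked in exponential time. This gives the upper bound in (b).

For (c), say that $R\subseteq\Theta$ \emph{supports} $s$ if there is a total preorder $\preceq_s$ on some $D_s\subseteq R$ that satisfies (Q1), (Q2) and, at $s$, those of N, T, W, C, S that are in $K$. I show that this can be decided in time $2^{O(\ell^2)}$. Try all ways of choosing, for each $(\varphi>\chi)\in\Sigma\setminus s$, a pair $(m,\alpha)\in N(\varphi)$ and a type $t\in R\cap\ty{m\land\alpha\land\neg\chi}$ that is to be least in $\ty{m\land\alpha}$ under the witness.

As in \citep{Pearl1990}, we look for a least ranking. Represent a total preorder on a subset of $R$ by a map $r:R\to\mathbb{N}\cup\{\infty\}$, where $\infty$ marks the types outside the domain. For $X\subseteq R$, the requirement $\min X\subseteq Y$ becomes
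\[
r(x)\geq1+\min_{y\in X}r(y)\qquad\text{for all }x\in X\setminus Y.
\]
The requirement that $t$ be least in $X$ becomes $r(t)<\infty$ together with $r(x)\geq r(t)$ for $x\in X\setminus\{t\}$. If $\mathrm{S}\in K$, use $r(x)\geq r(t)+1$ here, so that ties can afterwards be broken arbitrarily.

To find $\preceq_s$, take the lower bounds that express (Q1) and the choices with $m=\emptyset$. If $\mathrm{C}\in K$, add $r(x)\geq1$ for $x\neq s$. All right sides are monotone in $r$, so there is a pointwise least solution. Its finite values are at most $|R|$, since a gap among the positive values could be closed. It is therefore computed in time polynomial in the size of the system, by iterating from $r=0$ and replacing values above $|R|$ by $\infty$. The remaining requirements are that the chosen types with $m=\emptyset$ have finite rank and, depending on $K$, that some rank is finite, that $r(s)<\infty$, or that $r(s)=0$. If any solution meets them, the least one does. It also has the largest domain, which we take as $D_s$.

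For each choice with $m\neq\emptyset$, solve in the same way, over $D_s$, the system expressing $m$-safety and the requirement on $t$. A solution with a smaller domain extends to $D_s$ by appending the remaining types in the order $\preceq_s$, and this preserves safety by (Q1). So taking $D_s$ largest loses no witnesses, and the test is correct.

If $\mathrm{U}\notin K$, start with $R=\Theta$ and repeatedly delete unsupported types, in the manner of \citet{Pratt1979}. Support is monotone in $R$. So the final set includes every quasimodel, and is itself a quasimodel if it is nonempty. If $\mathrm{A}\in K$, then $\mathrm{W}\notin K$, and $\varphi_0$ is satisfiable iff some $s\ni\varphi_0$ is supported by the set of types with the same conditionals as $s$. Necessity is (Q3). For sufficiency, take $Q=D_s\cup\{s\}$ with the ordering $\preceq_s$ everywhere. This gives the upper bound in (c).

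Next I prove EXPTIME-hardness. For a tuple $x$ of atoms, let ${?x}=\bigwedge_i(x_i\lor\neg x_i)$. For a bit string $c$, let $(x=c)$ be the corresponding conjunction of literals, and let $x(w)$ be the value of $x$ at $w$. Each verifier of $(x=c)$ is a verifier of ${?x}$. So by (P3), in a finite model,
\begin{equation}\label{all}
w\in|{?x}\land l>\chi|\quad\text{implies}\quad\min\nolimits_{\leq_w}|(x=c)\land l|\subseteq|\chi|\text{ for all }c,
\end{equation}
where $l$ is a literal or is omitted. In standard models the converse holds too.

By \citep{Chandra1981}, acceptance by an alternating Turing machine in polynomial space is EXPTIME-complete. Assume that universal configurations have two successors. Code configurations by bit strings, with $c_0$ the initial one, and let a Boolean formula $\mathrm{Acc}(x)$ define the accepting final ones. For $j=0,1$, let $R_j(x,y)$ say that $y$ is the $j$th successor of a universal configuration $x$, or any successor of an existential one. These formulas can be written in polynomial time. Let $\mathrm{Win}$ be the least set that contains $c$ whenever $\mathrm{Acc}(c)$ holds, or for both $j$ there is $d_j\in\mathrm{Win}$ with $R_j(c,d_j)$. The machine accepts iff $c_0\in\mathrm{Win}$. Let $\Phi$ be the conjunction of
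\[
\begin{gathered}
{?y}>\textstyle\bigwedge_i(x_i\leftrightarrow y_i)\land(\mathrm{Acc}(x)\lor(u_0\land u_1)),\\
{?x}\land u_j>\neg u_{1-j}\land R_j(x,y)\qquad(j=0,1),\\
\neg((y=c_0)>\bot).
\end{gathered}
\]

Suppose that $\Phi$ is true at $w$ in a $K$-model, which by Theorem~\ref{complete} may be taken finite. I show by induction along $\leq_w$ that $y(z)\in\mathrm{Win}$ for all $z\in W_w$. Let $c=y(z)$, and let $z'\leq_wz$ be least in $|y=c|$. By \eqref{all}, $x(z')=c$, and either $\mathrm{Acc}(c)$ holds or $z'$ satisfies $u_0\land u_1$. In the latter case let $z_j$ be least in $|(x=c)\land u_j|$. All such least worlds satisfy $\neg u_{1-j}\land R_j(x,y)$. So $z_j$ is strictly below $z'$, and $R_j(c,y(z_j))$ holds with $y(z_j)\in\mathrm{Win}$. Thus $c\in\mathrm{Win}$. The last conjunct of $\Phi$ now gives $c_0\in\mathrm{Win}$.

Conversely, let $c_0\in\mathrm{Win}$. List $\mathrm{Win}$ so that each $c$ not satisfying $\mathrm{Acc}$ comes after suitable $d_0$ and $d_1$. Worlds are values of $(x,y,u_0,u_1)$. Replace each $c$ in the list by $(c,c,0,0)$ if $\mathrm{Acc}(c)$ holds, and otherwise by the three worlds
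\[
(c,d_0,1,0),\quad(c,d_1,0,1),\quad(c,c,1,1).
\]
If $\mathrm{W}\notin K$, give every world this linear order. Otherwise $\mathrm{A}\notin K$, and we give each world this order with itself moved to the front. We obtain a standard $K$-model. In the list, the first world with $y=c$ is $(c,c,0,0)$ or $(c,c,1,1)$, and the first world with $x=c$ that satisfies $u_j$ is the one introduced for $d_j$. Hence $\Phi$ is true at the first world. This proves EXPTIME-hardness, with three premises.

Finally, I prove the lower bound in (b). It is NEXPTIME-hard to decide whether the $2^n\times2^n$ torus can be tiled with given matching constraints and a given initial segment of $n$ tiles \citep[Section~6.1]{Borger1997}. Let each of $x$ and $y$ code a position, as a number modulo $2^{2n}$, together with a tile. Let $\mathrm{Ok}(x,y)$ say that both are such codes and respect the initial segment, that the tiles are equal if the positions are equal, and that they match if the positions are adjacent. For $j=0,1$, let $S_j(x,y)$ say that the position of $x$ is that of $y$ plus $j$. These are Boolean formulas of polynomial size. Take a new atom $g$. For $l\in\{g,\neg g\}$, let $\Psi_l$ be the conjunction of
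\[
\begin{gathered}
x_i\to({?x}\land l>y_i),\qquad\neg x_i\to({?x}\land l>\neg y_i)\qquad(\text{all }i),\\
{?x}\land l>\mathrm{Ok}(x,y),\qquad\neg({?x}\land l>\neg S_j(x,y))\qquad(j=0,1).
\end{gathered}
\]
Let $\Psi=(g\to\Psi_{\neg g})\land(\neg g\to\Psi_g)$ and $\Phi'=\neg(\top>\bot)\land(\neg\Psi>\bot)$.

Suppose that $\Phi'$ is true at $w_0$ in a $K$-model, again taken finite, and let $D=W_{w_0}$. Then $D$ is nonempty, and each $w\in D$ satisfies $\Psi$ and has $W_w=D$. Let $l$ be false at $w$. By the first line of $\Psi_l$, every $\leq_w$-least world in a verifier of ${?x}\land l$ has $y$-value $x(w)$. So by the negated conditionals, $D$ contains $l$-worlds whose $x$-positions are that of $w$ and the next one. It follows that every position occurs both among the $g$-worlds and among the $\neg g$-worlds of $D$. Moreover, for any $l$-world $z\in D$, applying \eqref{all} with $c=x(z)$ gives $\mathrm{Ok}(x(z),x(w))$. Hence the $g$-worlds and the $\neg g$-worlds assign one and the same tile to each position, and this assignment is a tiling.

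Conversely, let $P$ be the set of codes in a tiling. Take as worlds the values of $(x,y,g)$ in $P\times P\times\{0,1\}$, all accessible. Let $\leq_w$ be a linear order that begins with $w$ and continues with the other worlds whose $y$-value is $x(w)$, before all remaining ones. This standard model satisfies N, T, W, C, S and U. If $l$ is false at $w$ and $c\in P$, the least world in $|(x=c)\land l|$ has $y$-value $x(w)$. So $\Psi$, and hence $\Phi'$, is true everywhere.

In both reductions, a positive instance gives a formula satisfiable in a standard $K$-model, and a negative instance gives a formula satisfiable in no $K$-model. So the lower bounds hold for standard models as well.
\end{proof}

\begin{cor}
Let $\VK$ be $\mathbf{V}$ or $\mathbf{VC}$. Unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$, there is no polynomial-time map $h$ such that, for every unnested $\La$-formula $\varphi$, $\varphi$ is valid in standard $K$-models iff $h(\varphi)\in\VK$.
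\end{cor}

The translation response to SDA rewrites a conditional with a disjunctive antecedent as a conjunction of conditionals. When disjunctions occur inside conjunctions, this rewriting makes formulas exponentially longer. The corollary shows that, under the stated assumption, no efficient translation has the same predictions, even if it may introduce new atoms and nested conditionals.

\begin{thebibliography}{99}

\bibitem[Adams(1975)]{Adams1975}
E.~W. Adams. \emph{The Logic of Conditionals}. Reidel, 1975.

\bibitem[Aizerman and Malishevski(1981)]{Aizerman1981}
M.~A. Aizerman and A.~V. Malishevski. General theory of best variants choice: Some aspects. \emph{IEEE Transactions on Automatic Control}, 26:1030--1040, 1981.

\bibitem[Alonso-Ovalle(2009)]{Alonso2009}
L.~Alonso-Ovalle. Counterfactuals, correlatives, and disjunction. \emph{Linguistics and Philosophy}, 32:207--244, 2009.

\bibitem[B\"orger et~al.(1997)]{Borger1997}
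E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.

\bibitem[Briggs(2012)]{Briggs2012}
R.~Briggs. Interventionist counterfactuals. \emph{Philosophical Studies}, 160:139--166, 2012.

\bibitem[Chandra et~al.(1981)]{Chandra1981}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation. \emph{Journal of the ACM}, 28:114--133, 1981.

\bibitem[Ciardelli(2016)]{Ciardelli2016}
I.~Ciardelli. Lifting conditionals to inquisitive semantics. In \emph{Semantics and Linguistic Theory 26}, pages 732--752, 2016.

\bibitem[Ciardelli and Roelofsen(2011)]{Ciardelli2011}
I.~Ciardelli and F.~Roelofsen. Inquisitive logic. \emph{Journal of Philosophical Logic}, 40:55--94, 2011.

\bibitem[Ellis et~al.(1977)]{Ellis1977}
B.~Ellis, F.~Jackson, and R.~Pargetter. An objection to possible-world semantics for counterfactual logics. \emph{Journal of Philosophical Logic}, 6:355--357, 1977.

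\bibitem[Fine(1975)]{Fine1975}
K.~Fine. Critical notice of Lewis, \emph{Counterfactuals}. \emph{Mind}, 84:451--458, 1975.

\bibitem[Fine(2012)]{Fine2012}
K.~Fine. Counterfactuals without possible worlds. \emph{Journal of Philosophy}, 109:221--246, 2012.

\bibitem[Friedman and Halpern(1994)]{Friedman1994}
N.~Friedman and J.~Y. Halpern. On the complexity of conditional logics. In \emph{Proceedings of KR'94}, pages 202--213, 1994.

\bibitem[Holliday et~al.(2012)]{Holliday2012}
W.~H. Holliday, T.~Hoshi, and T.~F. Icard. A uniform logic of information dynamics. In \emph{Advances in Modal Logic 9}, pages 348--367, 2012.

\bibitem[Ladner(1977)]{Ladner1977}
R.~E. Ladner. The computational complexity of provability in systems of modal propositional logic. \emph{SIAM Journal on Computing}, 6:467--480, 1977.

\bibitem[Lewis(1973)]{Lewis1973}
D.~Lewis. \emph{Counterfactuals}. Harvard University Press, 1973.

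\bibitem[Lewis(1977)]{Lewis1977}
D.~Lewis. Possible-world semantics for counterfactual logics: A rejoinder. \emph{Journal of Philosophical Logic}, 6:359--363, 1977.

\bibitem[Loewer(1976)]{Loewer1976}
B.~Loewer. Counterfactuals with disjunctive antecedents. \emph{Journal of Philosophy}, 73:531--537, 1976.

\bibitem[Nute(1978)]{Nute1978}
D.~Nute. Simplification and substitution of counterfactual antecedents. \emph{Philosophia}, 7:317--325, 1978.

\bibitem[Nute(1980)]{Nute1980}
D.~Nute. \emph{Topics in Conditional Logic}. Reidel, 1980.

\bibitem[Pearl(1990)]{Pearl1990}
J.~Pearl. System Z: A natural ordering of defaults with tractable applications to nonmonotonic reasoning. In \emph{Proceedings of TARK III}, pages 121--135, 1990.

\bibitem[Pratt(1979)]{Pratt1979}
V.~R. Pratt. Models of program logics. In \emph{Proceedings of FOCS'79}, pages 115--122, 1979.

\bibitem[Santorio(2018)]{Santorio2018}
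P.~Santorio. Alternatives and truthmakers in conditional semantics. \emph{Journal of Philosophy}, 115:513--549, 2018.

\bibitem[van Fraassen(1969)]{vanFraassen1969}
B.~C. van Fraassen. Facts and tautological entailments. \emph{Journal of Philosophy}, 66:477--487, 1969.

\bibitem[Wen(2019)]{Wen2019}
X.~Wen. On axiomatization of Lewis' conditional logics. arXiv:1910.06202, 2019.

\end{thebibliography}

\end{document}
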